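\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\new{}command{\cS}{\mathcal{S}}

\begin{document}

\title{The Chernoff bound of Gaussian receivers with feed-forward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the best error exponent with which many copies of two equiprobable multimode Gaussian states can be discriminated by ideal Gaussian unitaries, homodyne detection and any finite number of feed-forward rounds. For arbitrary states the answer is a regularized variational formula built from log-determinants. It yields computable bounds: the exponent lies between one half and the whole of the Chernoff exponent of the two Wigner functions, and for every pair of distinct states it falls short of the quantum Chernoff exponent by an explicit factor. When the correlation matrices are different multiples of the same pure one, as for two levels of white thermal noise, we remove the regularization. The resulting closed form is strictly larger than the exponent of collective Gaussian measurements without feed-forward.
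\end{abstract}

\maketitle

\section{Introduction}

When two hypotheses are tested on $N$ independent samples, the smallest error probability decays exponentially, at a rate found by Chernoff~\cite{Chernoff}. For two quantum states this rate is~\cite{Aud,NS}
\begin{equation}
\xi_{QC}:=-\ln\inf_{0<s<1}\Tr\left(\rho_A^s\rho_B^{1-s}\right).
\end{equation}
It was evaluated for Gaussian states in Ref.~\cite{Cals}. Pirandola and Lloyd~\cite{PL} rewrote that formula in terms of normal modes, and used determinant inequalities to obtain bounds depending only on the symplectic spectra. Their motivation was the detection of noise in sensing and cryptography. All these results allow an arbitrary joint measurement on the $N$ copies. The standard tools of continuous variable experiments are fewer: linear optics, squeezing, homodyne detection and classical feed-forward. We call any device made of them a \emph{Gaussian receiver}, and we ask for the best error exponent $\xi_G$ of such a device.

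For two coherent states, homodyne detection is known to be the best Gaussian receiver~\cite{TS}. In general, a Gaussian receiver cannot outperform an observer who samples the Wigner function~\cite{SW}. The closest earlier work is that of Girardi \emph{et al.}~\cite{Girardi}, on asymmetric testing with a collective Gaussian measurement chosen in advance. They separate the contributions of the first and second moments, and prove that collective measurements give no advantage for a class of centered pairs which includes all the single-mode ones. Measurements chosen in advance have also been optimized for the max-relative entropy~\cite{Turner} and for the Fisher information~\cite{Cenni,Liu}.

Feed-forward changes the problem. After a partial measurement, a difference between two correlation matrices produces a difference between the conditional means. This difference can be gathered into a few modes and read separately. Such a conversion of correlation into displacement was introduced for signal-idler pairs in Ref.~\cite{Shi} (see also Ref.~\cite{Reichert}). We show that, when it is iterated, it exhausts the power of Gaussian receivers. This gives an exact, regularized formula for $\xi_G$, valid for every pair of Gaussian states. The main difficulty is the converse, which holds with no bound on the number of ancillas or rounds in terms of $N$. From the formula we derive bounds which fix $\xi_G$ within a factor of two, a gap between $\xi_G$ and $\xi_{QC}$ for all distinct states, and a closed form for two levels of white thermal noise. Throughout, squeezing is unlimited and detectors are ideal.

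Sec.~\ref{nut} describes Gaussian receivers in phase space. Sec.~\ref{main} states and proves the formula for $\xi_G$. Sec.~\ref{comp} contains the computable bounds, the solution for thermal noise and an example. We conclude in Sec.~\ref{conc}. Three technical lemmas are proved in the appendices.

\section{Gaussian receivers in a nutshell\label{nut}}

We follow the conventions of Ref.~\cite{PL}. The quadratures satisfy $[\hat x_l,\hat x_m]=2i\Omega_{lm}$, and the vacuum has correlation matrix (CM) $I$. A positive matrix $V$ is a CM if and only if $V\geq\Omega V^{-1}\Omega^T$. The states $\rho_A$ and $\rho_B$ have $n$ modes, CM's $V_A$ and $V_B$, and means differing by $d$. Let $\nu$ be their largest symplectic eigenvalue, and let $\lambda\geq1$ be the least number such that
\begin{equation}
\lambda^{-1}V_A\leq V_B\leq\lambda V_A. \label{cond}
\end{equation}

Consider two normal densities $p_A,p_B$ with covariances $C_A,C_B$ and mean difference $\delta$. With $C_s:=(1-s)C_A+sC_B$, one has
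\begin{align}
-\ln\int p_A^sp_B^{1-s}={}&\frac12\ln\frac{\det C_s}{(\det C_A)^{1-s}(\det C_B)^s}\notag\\
&+\frac{s(1-s)}2\,\delta^TC_s^{-1}\delta. \label{gauss}
\end{align}
We call the two summands the \emph{noise term} and the \emph{displacement term}. Each is concave in $s\in[0,1]$, vanishes at the endpoints, and cannot increase when variables are dropped. The displacement term is unchanged if we keep only the variable $\delta^TC_s^{-1}x$. For the Wigner functions of $\rho_A$ and $\rho_B$ we denote the two terms by $w_s$ and $b_s$, and we set
\begin{equation}
\xi_W:=\max_{0\leq s\leq1}(w_s+b_s).
\end{equation}

A Gaussian receiver appends finitely many vacuum modes to its input. It then repeatedly applies a Gaussian unitary to the remaining modes and homodynes one of them, which is destroyed. Each unitary, and the final guess, may be any measurable function of the earlier outcomes. Gaussian channels and general Gaussian measurements are included through their dilations. We write $P_G^{(N)}$ for the infimum of the error probability over all such receivers, for equiprobable $\rho_A^{\otimes N}$ and $\rho_B^{\otimes N}$.

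Suppose that the input consists of $m$ copies. In this setting $V_A$ and $V_B$ stand for the $m$-fold direct sums, and $\cS$ is the $2nm$-dimensional part of phase space belonging to the input. Referred to the input and the ancillas, the $k$th measured observable is $e_k^T\hat x$, up to a known constant. The vector $e_k$ depends on the earlier outcomes. These observables commute, so their span $L$ is \emph{isotropic}:
\begin{equation}
L\subseteq L^\Omega:=(\Omega L)^\perp .
\end{equation}
Conversely, any variable in $L^\Omega$ can be measured next. The record is distributed as the numbers $e_k^Tx$, where $x$ is a classical vector drawn from the Wigner function, with covariance $V_A\oplus I$ or $V_B\oplus I$~\cite{BRS}. The Wigner function of the remaining modes is the law of the variables in $L^\Omega$ given those in $L$.

Conditioning acts on CM's by a Schur complement. This map is monotone and homogeneous, and it preserves purity. Hence the conditional CM's still satisfy Eq.~(\ref{cond}). They also remain below $\nu$ times a pure CM, so their symplectic eigenvalues are at most $\nu$.

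\subsection{Conditional states and the gain of a partial measurement}

For subspaces $L\subseteq E$, consider the two laws of the variables in $E$ given those in $L$. Let $h_s(L,E)$ and $b_s(L,E)$ be their noise and displacement terms. Only the latter depends on the outcomes. Let $T(L)$ be the block on $\cS$ of the orthogonal projector onto $L$. With $D:=V_B-V_A$, define
\begin{gather}
T^\flat:=I-\Omega T\Omega^T,\\
R(T):=T\left[I+(V_A-I)T\right]^{-1},\\
f(R):=\tfrac12\ln\det(I+DR).
\end{gather}
Clearly $T(L^\Omega)=T(L)^\flat$. If $T=(I+\gamma)^{-1}$, then $R(T)=(V_A+\gamma)^{-1}$, and $\gamma$ is the noise added by the measurement. In particular, $R(T)$ increases with $T$.

\begin{lemma}
\label{logdet}Let $R=R(T(L))$ and $R'=R(T(E))$. Then
\begin{align}
h_s(L,E)={}&f\left((1-s)R+sR'\right)\notag\\
&-(1-s)f(R)-sf(R'). \label{hform}
\end{align}
\end{lemma}

\noindent\textbf{Proof.} Shift $x$ and multiply it by $\Sigma^{-1/2}$, where $\Sigma=V_A\oplus I$. We call the result \emph{standard coordinates}. Under $A$, the vector $x$ is now standard normal. Under $B$, it has a mean $\tilde d\in\cS$ and covariance $I+\Delta$, where $\Delta=V_A^{-1/2}DV_A^{-1/2}\oplus0$. Let $\Pi_L$ and $\Pi_E$ project onto $\Sigma^{1/2}L$ and $\Sigma^{1/2}E$, and put
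\begin{equation}
P:=\Pi_E-\Pi_L,\quad K_t:=\left[I+\Delta(\Pi_L+tP)\right]^{-1}.
\end{equation}
Given $\Pi_Lx$, the vector $Px$ is standard normal under $A$. Under $B$ it has mean $\delta$ and covariance $P+\Theta$, where
\begin{equation}
\delta=PK_0(\tilde d+\Delta\Pi_Lx),\quad\Theta=PK_0\Delta P. \label{condlaw}
\end{equation}
From $K_t^{-1}=K_0^{-1}(I+tK_0\Delta P)$ we obtain
\begin{gather}
\det(I+t\Theta)=\det K_0/\det K_t,\notag\\
(I+t\Theta)^{-1}PK_0=PK_t. \label{resolv}
\end{gather}
If the columns of $Z$ form an orthonormal basis of $L$, then $\Sigma^{-1/2}\Pi_L\Sigma^{-1/2}=Z(Z^T\Sigma Z)^{-1}Z^T$. The block of this matrix on $\cS$ is $R$, and likewise for $E$. Thus $-\frac12\ln\det K_t=f((1-t)R+tR')$. Inserting this into Eq.~(\ref{gauss}) gives Eq.~(\ref{hform}).~$\blacksquare$

We may therefore write $h_s(T,U)$, with $T=T(L)$ and $U=T(E)$. Call $T$ \emph{admissible} if $0\leq T\leq T^\flat$. These matrices form a convex set, which contains $T(L)$ for every isotropic $L$. For admissible $T\leq T'$, we define the \emph{gain} and the \emph{loss}
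\begin{align}
g_s(T,T')&:=h_s(T,T'^\flat)-h_s(T',T'^\flat),\\
l_s(T,T')&:=h_s(T,T^\flat)-h_s(T,T'^\flat).
\end{align}
Their sum is the decrease of the noise term $h_s(T,T^\flat)$ of the remaining modes. The loss is the part destroyed by back-action. The gain is the part transferred to the outcomes and to the conditional means.

\begin{lemma}
\label{steps}Let $T\leq T'\leq T''$ be admissible, and let $L$ be isotropic with $T(L)=T$.

(i) After adding vacuum modes, there is an isotropic $L'\supseteq L$ with $T(L')=T'$ and $\dim L'=\dim L+2nm$.

(ii) For any isotropic $L'\supseteq L$ with $T(L')=T'$, the conditional densities of the new outcomes $y$ satisfy
\begin{equation}
\int p_A^sp_B^{1-s}e^{-b_s(L',L'^\Omega)}dy=e^{-b_s(L,L'^\Omega)-g_s(T,T')}. \label{step}
\end{equation}
Moreover, $g_s\geq0$ and $l_s\geq0$.

(iii) $g_s(T,T'')\leq g_s(T,T')+g_s(T',T'')$.
\end{lemma}

\noindent\textbf{Proof.} (i) Regard phase space as a complex Hilbert space, with $\Omega$ as the imaginary unit. Write $T'-T=\sum_{j=1}^{k}x_jx_j^T$, where $k=2nm$. The projector onto the complex subspace $W=(L\oplus\Omega L)^\perp$ has block $I-T-\Omega T\Omega^T$ on $\cS$. Since $T'$ is admissible, this block dominates the complex operator $\sum_j|x_j\rangle\langle x_j|$. Hence there is a contraction $C:\mathbb C^k\to W$ whose $j$th column has component $x_j$ in $\cS$. With $k$ new modes, the columns of $C\oplus(I-C^\dagger C)^{1/2}$ are orthonormal over $\mathbb C$. Their real span is therefore isotropic, and adding it to $L$ gives $L'$.

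(ii) Apply Eq.~(\ref{gauss}) to the variables in $L'^\Omega$ given those in $L$. Compute the same integral by first integrating at fixed $y$. Comparing the results gives Eq.~(\ref{step}). For equal conditional means, Eq.~(\ref{step}) shows that $g_s\geq0$. Also $l_s\geq0$, because $L'^\Omega\subseteq L^\Omega$.

(iii) The matrix $K=(I+DR)^{-1}D$ is symmetric, so for $X,Y\geq0$
\begin{equation}
f''(R)[X,Y]=-\tfrac12\Tr(KXKY)\leq0. \label{mixed}
\end{equation}
By Eq.~(\ref{hform}), $h_s(T,U)-h_s(T',U)$ then increases with $U$. Compare $U=T''^\flat$ with $U=T'^\flat$.~$\blacksquare$

Along a smooth increasing path $T(\tau)$, we write $\dot g_s$ and $\dot l_s$ for the gain and loss per unit of $\tau$. The total gain of a fine partition converges to $\int\dot g_s\,d\tau$. By part (iii), this integral is at least the gain of a single step between the endpoints.

\section{Gaussian Chernoff bound\label{main}}

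For blocks of $m$ copies, set $\Psi_m^{(0)}=0$ and
\begin{equation}
\Psi_m^{(j)}(s,T):=\operatorname{cav}\sup_{T'\geq T}\left[g_s(T,T')+\Psi_m^{(j-1)}(s,T')\right]. \label{rec}
\end{equation}
Here $T'$ is admissible, and $\operatorname{cav}$ is the least concave majorant in $s\in[0,1]$. This operation, familiar from repeated games~\cite{AM}, appears because the next measurement may depend on the current likelihood ratio. By induction, $\Psi_m^{(j)}$ increases with $j$ and is at most $h_s(T,T^\flat)\leq mw_s$. Its limit $\Psi_m$ is the least nonnegative function which is concave in $s$ and satisfies
\begin{equation}
\Psi_m(s,T)\geq g_s(T,T')+\Psi_m(s,T') \label{super}
\end{equation}
for all admissible $T\leq T'$. Finally, put
\begin{equation}
F(s):=b_s+\sup_{m\geq1}\frac{\Psi_m(s,0)}m .
\end{equation}

\begin{theorem}
\label{GCB}For any two $n$-mode Gaussian states,
\begin{equation}
\xi_G:=\lim_{N\to\infty}-\frac1N\ln P_G^{(N)}=\sup_{0\leq s\leq1}F(s).
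\end{equation}
\end{theorem}

We prove the two inequalities separately.

\subsection{An optimal family of receivers}

\noindent\textbf{Proof of achievability.} Fix $m$. Suppose that we hold $M$ independent blocks, each measured on the same subspace $L$ and having zero conditional mean under both hypotheses. Let $T=T(L)$. Suppose that we also hold some independent extra modes, whose Wigner functions have displacement term $b'_s$. We claim that, for all weights $p,q>0$, some Gaussian receiver has error probabilities $\epsilon_A,\epsilon_B$ with
\begin{equation}
p\epsilon_A+q\epsilon_B\leq C_j\min_s\,p^sq^{1-s}e^{-b'_s-M\Psi_m^{(j)}(s,T)}. \label{ach}
\end{equation}
The constant $C_j$ depends only on $j$, $m$, $\rho_A$ and $\rho_B$.

For each $j$, it is enough to treat the case without extra modes. Indeed, take the minimizing $s$ and homodyne the single quadrature of the extra modes which carries $b'_s$. Multiply $p$ and $q$ by the densities of the outcome, and apply the claim with these weights. Integrating over the outcome by Eq.~(\ref{gauss}) gives Eq.~(\ref{ach}).

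For $j=0$ we guess the hypothesis with the larger weight. Let $j\geq1$. Since $\ln(p^sq^{1-s})$ is affine in $s$, the infimum in Eq.~(\ref{ach}) is unchanged if we drop $\operatorname{cav}$ from Eq.~(\ref{rec}). Choose $(s,T')$ attaining it within a constant factor. This choice need only depend on the integer part of $\ln(p/q)$.

In every block, measure the subspace $L'$ of Lemma~\ref{steps}(i). Block $c$ gives an outcome $y_c\in\mathbb R^k$, where $k=2nm$. Under each hypothesis, its new mean is a fixed linear function of $y_c$. We may assume $M>k$, by enlarging $C_j$. Choose an orthogonal $M\times M$ matrix $O$ such that
\begin{equation}
\sum_cO_{c'c}\,y_c=0\quad\text{for all }c'>k,
\end{equation}
and mix the blocks by the corresponding interferometer. This preserves the CM's and the total displacement term, and it leaves $M-k$ blocks with zero mean.

Treat the other $k$ blocks as extra modes, and apply the claim for $j-1$ with the updated weights. Replacing $M-k$ by $M$ costs a constant factor. Bound the minimum by the value at the chosen $s$, and integrate over the outcomes. By Eq.~(\ref{step}), the result is at most a constant times
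\[
p^sq^{1-s}\exp\left\{-M\left[g_s(T,T')+\Psi_m^{(j-1)}(s,T')\right]\right\}.
\]
This proves the claim.

Given $N$ copies, displacements and an interferometer gather the whole mean difference into one copy. Its displacement term is $Nb_s$. The other copies form $\lfloor(N-1)/m\rfloor$ centered blocks with $T=0$. Equation~(\ref{ach}) gives the exponent $b_s+\Psi_m^{(j)}(s,0)/m$, for all $s$, $m$ and $j$.~$\blacksquare$

\subsection{Converse for arbitrarily many rounds}

The record of an adaptive receiver is not a sequence of independent samples. A lower bound on $\int p_A^sp_B^{1-s}$ therefore does not fix its error exponent. We instead construct a third law for the record, in which $s$ is adjusted after each outcome.

\medskip
\noindent\textbf{Proof of the converse.} Let $\xi=\sup_sF(s)$ and $0<\varepsilon<1$. Fix a receiver for $N$ copies, and take $m=N$. Constants below do not depend on $N$ or on the receiver.

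In standard coordinates we may assume, by Gram--Schmidt, that the $e_k$ are orthonormal. Under $A$, the outcomes $y_k=e_k^Tx$ are then independent and standard normal. The components $e_k^{\cS}$ in $\cS$ satisfy
\begin{equation}
\sum_k|e_k^{\cS}|^2\leq2nN,\qquad|e_k^{\cS}|^2\leq N^{-2}. \label{weak}
\end{equation}
The first bound is Bessel's inequality. To enforce the second, take the span of $e_k$ and the positions of $N^2-1$ new vacuum modes. Measure an orthonormal basis of this span whose vectors all have overlap $1/N$ with $e_k$. The resulting Gaussian receiver can simulate the original one.

Let $L_k$ be the subspace measured after $k$ steps, $E_k=L_k^\Omega$ and $T_k=T(L_k)$. Given the past, let $\kappa_{k,t}$ be the probability density of $y_k$ obtained by normalizing the integrand of Eq.~(\ref{step}) at $s=t$. It is a marginal of the normalized geometric mixture of the two laws of $E_k$ given $L_{k-1}$. By Eqs.~(\ref{condlaw}) and~(\ref{resolv}), it is normal, with mean and variance
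\begin{align}
\mu_{k,t}&=(1-t)\,e_k^TK_t(\tilde d+M_{k-1}),\label{mean}\\
v_{k,t}&=1+(1-t)\,e_k^TK_t\Delta e_k .
\end{align}
Here $K_t$ refers to the pair $(L_{k-1},E_k)$, and
\begin{equation}
M_k:=\sum_{j\leq k}y_j\Delta e_j .
\end{equation}
We have $\lambda^{-1}\leq v_{k,t}\leq\lambda$. The matrices $K_t$ are uniformly bounded and preserve $\cS$ [see Eq.~(\ref{Kpoly})], so $|\partial_tv_{k,t}|=O(|e_k^{\cS}|^2)$.

Let $p_{A,k}$ and $p_{B,k}$ be the densities of the first $k$ outcomes. We define a third law $Q$, with densities $q_k$, by recursion. Set
\begin{align}
\Phi_k(t):={}&\ln\frac{q_k}{p_{A,k}^t\,p_{B,k}^{1-t}}+b_t(L_k,E_k)\notag\\
&+\Psi_N(t,T_k)+\varepsilon Nt(1-t).
\end{align}
Let $s_k$ maximize $\Phi_{k-1}$ on $[0,1]$, and draw $y_k$ from $\kappa_{k,s_k}$. Every term of $\Phi_{k-1}$ is concave in $t$, so the last one ensures that
\begin{equation}
\Phi_{k-1}(t)\leq\Phi_{k-1}(s_k)-\varepsilon N(t-s_k)^2.
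\end{equation}
Now use Eqs.~(\ref{step}) and~(\ref{super}), together with $b_t(L_{k-1},E_k)\leq b_t(L_{k-1},E_{k-1})$. They give
\begin{equation}
\Phi_k(t)-\Phi_{k-1}(t)\leq\ln\frac{\kappa_{k,s_k}(y_k)}{\kappa_{k,t}(y_k)}\leq|t-s_k|H_k,
\end{equation}
where $H_k:=\sup_t|\partial_t\ln\kappa_{k,t}(y_k)|$. Hence
\begin{equation}
\max_t\Phi_k\leq\max_t\Phi_{k-1}+\frac{H_k^2}{4\varepsilon N}.
\end{equation}
Let $\sigma'$ be the first $k$ with $\sum_{j\leq k}H_j^2>4\varepsilon^2N^2$, or $\infty$ if there is none. Since $\Phi_0\leq N(\xi+\varepsilon)$, evaluating $\Phi_k$ at $t=0$ and $t=1$ gives
\begin{equation}
q_k\leq e^{N(\xi+2\varepsilon)}\min(p_{A,k},p_{B,k})\quad(k<\sigma'). \label{dom}
\end{equation}

It remains to show that $\sigma'=\infty$ is likely under $Q$. The quantity
\begin{equation}
J_k:=\sup_t|\partial_t\mu_{k,t}|^2+|e_k^{\cS}|^2 \label{Jdef}
\end{equation}
is determined by the past. Whenever $J_k\leq1$, differentiating the normal density gives $\mathbb E_Q[H_k^2\,|\,\text{past}]\leq CJ_k$. Let $\zeta>0$. For large $N$, Lemma~\ref{slow} of Appendix~\ref{appA} provides a stopping time $\sigma$ with two properties. First, under $A$ it is finite with probability at most $e^{-(\xi+3)N}$. Second, on every record, $J_k\leq1$ for $k\leq\sigma$ and $\sum_{k\leq\sigma}J_k\leq\zeta N^2$.

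By Eq.~(\ref{dom}), $Q(\sigma<\sigma')\leq e^{-N}$. By Markov's inequality,
\begin{equation}
Q(\sigma'\leq\sigma,\ \sigma'<\infty)\leq\frac{C\zeta}{4\varepsilon^2}.
\end{equation}
Taking $\zeta=\varepsilon^2/C$, we get $Q(\sigma'=\infty)\geq\frac12$ for large $N$. By Eq.~(\ref{dom}), the error probability is then at least
\begin{equation}
\frac12\int\min(p_A,p_B)\geq\frac14e^{-N(\xi+2\varepsilon)}.
\end{equation}
The threshold on $N$ does not depend on the receiver, and $\varepsilon$ is arbitrary.~$\blacksquare$

The same function solves the feed-forward version of the asymmetric problem of Ref.~\cite{Girardi}.

\begin{corollary}
\label{stein}Among Gaussian receivers with $\epsilon_B\to0$, the optimal decay rate of $\epsilon_A$ is $\sup_{0<s\leq1}F(s)/s$.
\end{corollary}

\noindent\textbf{Proof.} If $r<F(s)/s$, take $p=e^{Nr}$ and $q=1$ in Eq.~(\ref{ach}). For suitable $m$ and $j$, the right-hand side tends to zero. Conversely, iterating Eqs.~(\ref{step}) and~(\ref{super}) shows that every receiver has $\int p_A^sp_B^{1-s}\geq e^{-NF(s)}$. Letting $s\to0$, the relative entropy of $p_B$ with respect to $p_A$ is at most $N\sup_sF(s)/s$. By data processing, this entropy is at least $-(1-\epsilon_B)\ln\epsilon_A-\ln2$.~$\blacksquare$

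\section{Computable bounds for Gaussian receivers\label{comp}}

Theorem~\ref{GCB} involves blocks of every size, but it gives two direct ways of bounding $\xi_G$. Any increasing chain of admissible matrices gives a lower bound. Any nonnegative solution of Eq.~(\ref{super}) which is concave in $s$ gives an upper bound.

\begin{theorem}
\label{half}For any two $n$-mode Gaussian states, $b_s+\frac12w_s\leq F(s)\leq b_s+w_s$. In particular,
\begin{equation}
\tfrac12\xi_W\leq\xi_G\leq\xi_W. \label{wig}
\end{equation}
\end{theorem}

\noindent\textbf{Proof.} The upper bound is $\Psi_m\leq mw_s$. For the lower bound, fix $0<s<1$ and $m=1$. We construct small steps in which the gain is at least the loss, to first order. Within one step, $V_A$ and $V_B$ denote the current conditional CM's.

Let $W$ be their matrix geometric mean. This mean is monotone and commutes with inversion and congruence, so $W$ is a CM~\cite{LHAW}. Apply a Gaussian unitary which brings it to Williamson form. Then $I\leq W\leq\nu\sqrt\lambda\,I$, and
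\begin{equation}
V_A=W^{1/2}XW^{1/2},\quad V_B=W^{1/2}X^{-1}W^{1/2},
\end{equation}
with $\lambda^{-1/2}I\leq X\leq\lambda^{1/2}I$.

Tap each mode by a weak beam splitter and heterodyne the reflected light, so that the added noise is $\gamma=\tau^{-1}I$. This leaves $n$ modes. Apply Lemma~\ref{logdet} to the current states, with $R(T)=(V_A+\tau^{-1}I)^{-1}$ and $R(T^\flat)=(V_A+\tau I)^{-1}$. Writing $V_s=(1-s)V_A+sV_B$, we find, up to uniform errors $O(\tau^2)$,
\begin{align}
g_s&=\tfrac\tau2s(1-s)\Tr(DV_s^{-1}D)=\tfrac\tau2\Tr(WK),\\
l_s&=\tfrac\tau2\Tr\left[(1-s)V_A^{-1}+sV_B^{-1}-V_s^{-1}\right]\notag\\
&=\tfrac\tau2\Tr(W^{-1}K),
\end{align}
where
\begin{equation}
K:=\frac{s(1-s)(X-X^{-1})^2}{(1-s)X+sX^{-1}}\geq0.
\end{equation}
Since $W\geq I$, we have $g_s\geq l_s-O(\tau^2)$.

Both $\Tr K$ and the current noise term $h$ are comparable to $\Tr(X-I)^2$. Hence $g_s\geq c\tau h-O(\tau^2)$ for a constant $c>0$. Perform $\lceil\tau^{-3/2}\rceil$ steps and let $\tau\to0$. The errors sum to $o(1)$. The gains sum to at most $w_s$ and $h$ never increases, so its final value tends to zero. Thus gains and losses sum to $w_s-o(1)$, and the gains sum to at least $w_s/2-o(1)$.~$\blacksquare$

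The upper bound in Eq.~(\ref{wig}) is the known Wigner bound~\cite{SW}, and it is attained when $V_A=V_B$. We show below that the constant $\frac12$ is optimal as well.

As in Ref.~\cite{PL}, the Minkowski determinant inequality turns this result into a spectral bound. If $\bar\alpha$ and $\bar\beta$ are the geometric means of the two symplectic spectra, then
\begin{equation}
\xi_G\geq\frac n2\max_s\ln\frac{(1-s)\bar\alpha+s\bar\beta}{\bar\alpha^{1-s}\bar\beta^{s}}.
\end{equation}

The Wigner bound does not always separate Gaussian receivers from general ones. For instance, $\xi_W=\xi_{QC}$ for centered pure states. The next result gives a separation for every pair of distinct states.

\begin{theorem}
\label{gap}For any two $n$-mode Gaussian states,
\begin{equation}
\xi_G\leq\theta\,\xi_{QC},\qquad\theta:=1-\frac{1-\sqrt{1-\nu^{-2}}}{2(1+\lambda)}<1.
\end{equation}
\end{theorem}

\noindent\textbf{Proof.} Let $0<s<1$. Theorem~2 of Ref.~\cite{PL} states that
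\begin{equation}
-\ln\Tr(\rho_A^s\rho_B^{1-s})=\pi_s+\tfrac12d^T[V_A(s)+V_B(1-s)]^{-1}d. \label{PLform}
\end{equation}
Here $\pi_s$ is the value for $d=0$. The matrix $V(p)$ is obtained from $V$ by replacing each symplectic eigenvalue $\coth u$ with $\coth(pu)$.

The function $p\coth(pu)$ increases with $p$. Hence $pV(p)\leq V$ for $p\leq1$, and $pV(p)\leq\theta_0V$ for $p\leq\frac12$, where $\theta_0=\frac12(1+\sqrt{1-\nu^{-2}})$. For $s\leq\frac12$ we have $sV_B\leq\lambda(1-s)V_A$, and so
\begin{align}
s(1-s)[V_A(s)+V_B(1-s)]&\leq\theta_0(1-s)V_A+sV_B\notag\\
&\leq\theta V_s .
\end{align}
The case $s\geq\frac12$ is symmetric. Thus the last term of Eq.~(\ref{PLform}) is at least $b_s/\theta$. The same bound holds for all conditional states.

Let $\pi_s(L)$ refer to the centered conditional states after measuring $L$. It is nonnegative and concave in $s$. Extend $L$ to $L'$, starting from centered states. The quantity $\Tr(\rho^s\sigma^{1-s})$ cannot decrease under a channel~\cite{Petz}. Therefore $\pi_s(L)-\pi_s(L')\geq\Xi(1/\theta)$, where
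\begin{equation}
\Xi(c):=-\ln\int p_A^sp_B^{1-s}e^{-c\,b_s(L',L'^\Omega)}dy.
\end{equation}
By Eq.~(\ref{step}), the gain of this step is $\Xi(1)$.

Now divide the segment from $T=T(L)$ to an admissible $T'\geq T$ into $r$ equal steps. Realize them by Lemma~\ref{steps}(i), ending at a subspace $L_r$. In each step the new unit vectors have $|e^{\cS}|^2=O(1/r)$ in standard coordinates. By Eq.~(\ref{condlaw}), the outcomes have covariance $I+O(1/r)$ under both hypotheses, and the new displacement term is $y^TBy$ with $B=O(1/r)$. Thus $\Xi(c)=c\Tr B+O(r^{-2})$. Summing over the steps and using Lemma~\ref{steps}(iii), we get
\begin{equation}
g_s(T,T')\leq\theta\left[\pi_s(L)-\pi_s(L_r)\right]+O(1/r).
\end{equation}
Induction on $j$, with $r\to\infty$, now gives $\Psi_m^{(j)}(s,T(L))\leq\theta\pi_s(L)$ for every isotropic $L$. Taking $L=0$, we conclude that $F(s)\leq-\theta\ln\Tr(\rho_A^s\rho_B^{1-s})$.~$\blacksquare$

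\subsection{Exact exponent for thermal noise}

\begin{theorem}
\label{thermal}Let $V_A=\alpha V_0$ and $V_B=\beta V_0$, where $V_0$ is the CM of a pure $n$-mode state and $1\leq\alpha<\beta$. For any mean difference,
\begin{equation}
\xi_G=\max_{0\leq s\leq1}(b_s+n\psi_s),
\end{equation}
where
\begin{align}
\psi_s&:=\int_1^\infty\frac{s(1-s)(\beta-\alpha)^2(\gamma^2-1)}{(\alpha+\gamma)(\beta+\gamma)P_s(\gamma)}\,d\gamma,\label{psi}\\
P_s(\gamma)&:=(1-s)(\alpha\gamma+1)(\beta+\gamma)\notag\\
&\qquad+s(\beta\gamma+1)(\alpha+\gamma).
\end{align}
\end{theorem}

\noindent\textbf{Proof.} A Gaussian unitary makes $V_0=I$. Then $D=\beta-\alpha$ is a scalar and $\lambda=\beta/\alpha$. Write $R=R(T)$ and $\bar R=\Omega R\Omega^T$. We have $R(T^\flat)=\varphi(\bar R)$, where
\begin{equation}
\varphi(r):=\frac{1-\alpha r}{a(r)},\qquad a(r):=\alpha-(\alpha^2-1)r.
\end{equation}
The map $\varphi$ is a decreasing involution of $[0,1/\alpha]$, with $\varphi'=-a^{-2}$ and fixed point $r_*=1/(\alpha+1)$. Put $A_s:=I+D[(1-s)R+s\varphi(\bar R)]$. Along an increasing path, Eq.~(\ref{hform}) gives
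\begin{align}
\dot g_s&=\tfrac12D(1-s)\Tr\left[\dot R\,(A_0^{-1}-A_s^{-1})\right],\label{grate}\\
\dot l_s&=-\tfrac12Ds\Tr\left[\tfrac{d}{d\tau}\varphi(\bar R)\,(A_s^{-1}-A_1^{-1})\right].\label{lrate}
\end{align}
Let $\mathcal C$ be the cone of nonnegative mixtures of the concave functions
\begin{equation}
k_\mu(s):=\frac{s(1-s)}{1-s+s\mu},\qquad1\leq\mu\leq\lambda.
\end{equation}
We have $A_0\leq A_1\leq\lambda A_0$. Diagonalizing these matrices by a common congruence shows that $\dot g,\dot l\in\mathcal C$.

\emph{Lower bound.} Take the path $R=rI$, $0\leq r\leq r_*$, which describes continuous weak heterodyne detection. Per quadrature, the gain rate is
\begin{equation}
G_s(r):=\frac{D^2s(1-s)(\varphi-r)}{2(1+Dr)\{1+D[(1-s)r+s\varphi]\}},
\end{equation}
and the loss rate is $G_s/\varrho$, where
\begin{equation}
\varrho:=a^2\mu,\qquad\mu:=\frac{1+D\varphi}{1+Dr}.
\end{equation}
The substitution $r=1/(\alpha+\gamma)$ gives $2\int_0^{r_*}G_s\,dr=\psi_s$. Hence $F(s)\geq b_s+n\psi_s$.

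Along this path, $\mu$ decreases from $\lambda$ to $1$, and $\varrho$ decreases from $\alpha\beta$ to $1$. The noise term per mode is $\ln(1-s+s\mu)-s\ln\mu$. Therefore
\begin{equation}
\psi_s=\int_1^\lambda\frac{\varrho}{1+\varrho}\,k_\mu(s)\,\frac{\mu-1}\mu\,d\mu, \label{psimu}
\end{equation}
and $w_s/n$ is the same integral without the factor $\varrho/(1+\varrho)$.

The maximizer of $w_s$ is
\begin{equation}
s_w=\frac1{\ln\lambda}-\frac1{\lambda-1}. \label{sw}
\end{equation}
The derivative $k_\mu'(s_w)$ changes sign once as $\mu$ grows, from positive to negative. The factor $\varrho/(1+\varrho)$ increases with $\mu$, so $\partial_s\psi_s\leq0$ at $s_w$. The same holds for $b_s$, which is a nonnegative multiple of $k_\lambda(s)$. Thus the maximizer of $b_s+n\psi_s$ lies in $(0,s_w]$.

\emph{Upper bound.} Let $m$ be arbitrary, and define $\chi_s:=G_s(1-1/\varrho)$ on all of $[0,1/\alpha]$. Conjugate the matrices in Eq.~(\ref{lrate}) by $\Omega$, and use $\frac d{d\tau}\varphi(R)=-a(R)^{-1}\dot R\,a(R)^{-1}$. With $\Gamma$ as in Lemma~\ref{matrix} of Appendix~\ref{appB}, taken at $X=R$, we obtain
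\begin{align}
\dot g_s-\dot l_s&=\Tr[\dot R\chi_s(R)]-\tfrac D2\Tr\{\dot R[\Gamma(\bar R)-\Gamma(R)]\}\notag\\
&\leq\Tr[\dot R\chi_s(R)]. \label{calib}
\end{align}
Direct substitution gives $\chi_{1-s}(r)=\chi_s(\varphi(r))/a(r)^2$. Define
\begin{equation}
\tilde\chi_s(r):=\begin{cases}\chi_s(r),&r\leq r_*,\\ \chi_{1-s}(r),&r>r_*.\end{cases}
\end{equation}
As a function of $s$, this belongs to $\mathcal C$ for every $r$. For $s\leq\frac12$ we have $k_\mu(1-s)\leq k_\mu(s)$, and hence $\chi_s\leq\tilde\chi_s$. Set
\begin{gather}
Y_s(r):=\int_r^{r_*}\tilde\chi_s(r')\,dr'=-Y_s(\varphi(r)),\\
U_s(T):=\tfrac12\left[h_s(T,T^\flat)+\Tr Y_s(R)\right].
\end{gather}
Along any increasing path, $-\dot U_s=\frac12(\dot g_s+H_s)$, where $H_s:=\dot l_s+\Tr[\dot R\tilde\chi_s(R)]$ belongs to $\mathcal C$. By Eq.~(\ref{calib}), $\dot g_s\leq H_s$ for $s\leq\frac12$. On the scalar path $\dot g_s=H_s$, and $U_s$ vanishes at its end. Hence $U_s(0)=mn\psi_s$.

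Fix $s_0\in(0,s_w]$, and denote by a hat the tangent line in $s$ at $s_0$. Lemma~\ref{lines} of Appendix~\ref{appB} gives $\dot g_s\leq-d\hat U_s/d\tau$ for \emph{all} $s\in[0,1]$. Integrating along segments, we see that $\hat U$ satisfies Eq.~(\ref{super}).

This function is affine in $s$, and we check that it is nonnegative. First, $\hat h_s\geq h_s\geq0$. Second, $\hat Y_s$ decreases in $r$ and $R\leq\varphi(\bar R)$, so
\begin{equation}
\Tr\hat Y_s(R)\geq\Tr\hat Y_s(\varphi(\bar R))=-\Tr\hat Y_s(R).
\end{equation}
It follows that $\Psi_m\leq\hat U$, and therefore
\begin{equation}
F(s)\leq b_s+n\hat\psi_s. \label{tangent}
\end{equation}
Choose $s_0$ to be the maximizer of $b_s+n\psi_s$. The right-hand side of Eq.~(\ref{tangent}) is then concave and stationary at $s_0$, where it equals the lower bound.~$\blacksquare$

Equation~(\ref{psimu}) shows that, for $0<s<1$,
\begin{equation}
\frac12w_s<n\psi_s\leq\frac{\alpha\beta}{1+\alpha\beta}\,w_s. \label{ratio}
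\end{equation}
Taking $d=0$ and $\alpha,\beta\to1$ proves that the constant $\frac12$ in Theorem~\ref{half} cannot be improved.

\begin{corollary}
For the states of Theorem~\ref{thermal}, the optimal exponent of Gaussian receivers without feed-forward is strictly smaller than $\xi_G$, even if they act jointly on all the copies.
\end{corollary}

\noindent\textbf{Proof.} Such a receiver measures a fixed subspace, which we may enlarge until $L=L^\Omega$. Then $T=T^\flat$, so the eigenvalues of $T$ come in pairs $(t,1-t)$. Hence $h_s(0,T)\leq Nn\max_t\eta_s(t)$, where $\eta_s(t)$ is the single-mode value for $T=\operatorname{diag}(t,1-t)$.

The outcomes are jointly normal, and their log-likelihood ratio has variance $O(N)$ under every normalized geometric mixture. By Chebyshev's inequality, the classical Chernoff bound is then tight up to a factor $e^{O(\sqrt N)}$. The exponent is thus at most $\max_{s,t}[b_s+n\eta_s(t)]$, and this maximum occurs at some $0<s<1$.

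If it occurs at $t\in\{0,1\}$, then $n\eta_s(t)=w_s/2$ and Eq.~(\ref{ratio}) applies. Otherwise $\eta_s(t)=g_s(0,T)$ with $T>0$. Inserting the intermediate point $T/2$ strictly increases this gain, because Eq.~(\ref{mixed}) is strict for $X,Y>0$. In both cases $b_s+n\eta_s(t)<F(s)$.~$\blacksquare$

\subsection{Vacuum against a thermal state: an example}

We return to the example of Ref.~\cite{PL}, where $n=1$, $\alpha=1$ and $d=0$. Partial fractions in Eq.~(\ref{psi}) give
\begin{equation}
\psi_s=\frac{1-s}{1-2s}\left[\ln(1-s+s\beta)-2s\ln\frac{1+\beta}2\right].
\end{equation}
For one thermal photon ($\beta=3$) we find $\xi_G\simeq0.0998$. Homodyne detection gives $0.0742$, and heterodyne detection gives $0.0597$. For comparison, $\xi_W\simeq0.148$ and $\xi_{QC}=\ln2$.

The effect can be larger in the asymmetric problem of Corollary~\ref{stein}. Letting $s_0\to0$ in Eq.~(\ref{tangent}) shows that the optimal rate is
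\begin{equation}
\partial_s\psi_s\big|_{s=0}=\beta-1-2\ln\frac{1+\beta}2 .
\end{equation}
Without feed-forward, the relative entropy of the outcomes is at most $\frac12D\Tr T\leq\frac12N(\beta-1)$. For large $\beta$, feed-forward therefore doubles the rate. By contrast, collective measurements chosen in advance give no improvement over single-copy ones for this pair~\cite{Girardi}.

\section{Conclusion\label{conc}}

We have characterized the optimal error exponent of ideal Gaussian receivers for every pair of Gaussian states. It is approached by a simple cycle: measure all the blocks partially, gather the induced displacement into a few modes, and homodyne one quadrature. Such receivers always obtain at least half of the Wigner exponent, and they never reach the quantum Chernoff exponent for distinct states. For two levels of white thermal noise, weak heterodyne detection is an optimal partial measurement, and the exponent is the maximum over $s$ of an elementary function.

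For general states our formula remains regularized, and we do not claim an algorithm which evaluates it exactly. It is open for which other pairs the supremum over $m$ can be removed. It would also be useful to know how much of the advantage survives with inefficient detectors.

\appendix

\section{Slow variation of the conditional means\label{appA}}

We use the notation of the converse in Sec.~\ref{main}. The vector $\tilde d+M_k$ has length of order $\sqrt N$, so Eq.~(\ref{weak}) alone suggests $\sum_kJ_k=O(N^2)$. The converse needs slightly more.

\begin{lemma}
\label{slow}Let $c,\zeta>0$. For $N$ above a threshold independent of the receiver, there is a stopping time $\sigma$ which is finite with probability at most $e^{-cN}$ under $A$. On every record, $J_k\leq1$ for $k\leq\sigma$, and $\sum_{k\leq\sigma}J_k\leq\zeta N^2$.
\end{lemma}

\noindent\textbf{Proof.} Fix $\eta>0$, to be chosen last. Put $\tau_0=0$, and let $\tau_{i+1}$ be the first $k>\tau_i$ with $|M_k-M_{\tau_i}|>\eta\sqrt N$. Let $\sigma$ be the first $k$ at which $|M_k|^2>C_1N$, or at which more than $C_1/\eta^2$ such jumps have occurred.

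We bound its probability by the method of mixtures~\cite{PLS}. Let $B_k=\sum_{j\leq k}\Delta e_je_j^T\Delta$, so that $B_k\leq\lambda^2I$ and $\Tr B_k\leq2nN\lambda^2$. Under $A$, the process $\exp(z^TM_k-\frac12z^TB_kz)$ is a martingale for each $z$. Average it over a centered normal $z$ with covariance $\lambda^{-2}I$. This gives the martingale
\[
\det(I+\lambda^{-2}B_k)^{-1/2}\exp\left[\tfrac12M_k^T(\lambda^2I+B_k)^{-1}M_k\right],
\]
which is at least $\exp[|M_k|^2/(4\lambda^2)-nN]$. If $z$ is drawn afresh at each $\tau_i$, the same bound holds with $|M_k|^2$ replaced by the sum of the squared jumps. By the maximal inequality, $\sigma$ is finite with probability at most $2\exp[nN-C_1N/(4\lambda^2)]$. Choose $C_1$, independently of $\eta$, to make this at most $e^{-cN}$.

From now on let $k\leq\sigma$, so that $|\tilde d+M_{k-1}|=O(\sqrt N)$. By Eq.~(\ref{mean}), $\partial_t\mu_{k,t}=e_k^Tu_k(t)$, where
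\begin{equation}
u_k(t):=-\left[K_t+(1-t)K_t\Delta PK_t\right](\tilde d+M_{k-1}).
\end{equation}
With $S:=(1-t)\Pi_{L_{k-1}}+t\Pi_{E_k}$, we have
\begin{equation}
K_t=I-\Delta S^{1/2}(I+S^{1/2}\Delta S^{1/2})^{-1}S^{1/2}. \label{Kpoly}
\end{equation}
The inverted matrix has spectrum in $[\lambda^{-1},\lambda]$. Thus $K_t$ is uniformly bounded and preserves $\cS$. In particular $u_k(t)\in\cS$, and Eq.~(\ref{weak}) gives $J_k=O(1/N)$.

Equation~(\ref{Kpoly}) also shows that $K_t$ is uniformly approximated by polynomials in $\Delta S$. Let $\eta_1>0$. Up to an error in $\cS$ of length at most $\eta_1\sqrt N$, the vector $u_k(t)$ is therefore a linear combination of finitely many vectors $z_k$. Each $z_k$ is a fixed word in $\Delta$, $\Pi_{L_{k-1}}$ and $\Pi_{E_k}$, applied to $\tilde d+M_{k-1}$ and projected on $\cS$. The list of words, and a bound on the coefficients, do not depend on $t$, $k$, $N$, $\eta$ or the receiver. By Eq.~(\ref{weak}), the error contributes $O(\eta_1^2N^2)$ to $\sum_kJ_k$.

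Fix one word. Say that a sequence has \emph{precision} $\delta$ if its indices split into intervals, on each of which it stays within $\delta\sqrt N$ of a constant vector of length $O(\sqrt N)$. The number of intervals must be bounded independently of $N$, the receiver and the record. By the definition of $\sigma$, the sequence $\tilde d+M_{k-1}$ has precision $\eta$.

Multiplication by $\Delta$ multiplies the precision by at most $\lambda$. Multiplication by a monotone sequence of projectors $\Pi_k$ adds at most $\eta$ to it. Indeed, for a constant vector $v$, the increments of $\Pi_kv$ are orthogonal. So at most $|v|^2/(\eta^2N)$ further cuts are needed in each interval.

Hence $z_k$ has precision $O(\eta)$, with approximating vectors in $\cS$. Apply Bessel's inequality to the constant vector in each interval, and Eq.~(\ref{weak}) to the remainders. This gives
\begin{equation}
\sum_{k\leq\sigma}(e_k^Tz_k)^2\leq C(\eta)N+O(\eta^2N^2).
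\end{equation}
Choose first $\eta_1$ small, then $\eta$ small, and finally $N$ large. We obtain $\sum_{k\leq\sigma}J_k\leq\zeta N^2$.~$\blacksquare$

\section{Two algebraic inequalities\label{appB}}

Here the notation is that of Theorem~\ref{thermal}.

\begin{lemma}
\label{matrix}Let $X,Y$ be real symmetric matrices with spectra in $[0,1/\alpha]$. Put $a=a(X)$ and
\begin{align*}
A(X,Y)&:=I+D[(1-s)X+s\varphi(Y)],\\
\Gamma(Y)&:=(1-s)A(X,Y)^{-1}+s\,a^{-1}A(Y,X)^{-1}a^{-1}.
\end{align*}
Then $\Gamma(Y)\geq\Gamma(X)$.
\end{lemma}

\noindent\textbf{Proof.} By continuity, we may assume that $Z:=Y-X$ is invertible. Define the following functions of $X$:
\begin{gather*}
u:=A(X,X),\qquad m_2:=D(1-s)u^{-1},\\
m_1:=-(\alpha^2-1)a^{-1}-Ds(ua^2)^{-1}.
\end{gather*}
The identity $\varphi(X)-\varphi(Y)=a^{-1}Za(Y)^{-1}$ gives
\begin{align}
A(X,Y)&=ua(I+m_1Z)a(Y)^{-1},\notag\\
A(Y,X)&=u(I+m_2Z). \label{factor}
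\end{align}
By the resolvent identity,
\begin{align}
&ua\left[\Gamma(Y)-\Gamma(X)\right]ua\notag\\
&\quad=Ds(1-s)\left[(Z^{-1}+m_1)^{-1}-(Z^{-1}+m_2)^{-1}\right].
\end{align}
A scalar calculation gives
\begin{equation}
m_2-m_1=(\alpha\beta-1)(ua)^{-1}\geq0.
\end{equation}
Apply Eq.~(\ref{factor}) with $X+\tau Z$ in place of $Y$. It shows that $Z^{-1}+\tau m_i$ is invertible for $0\leq\tau\leq1$. Both matrices $Z^{-1}+m_i$ therefore have the inertia of $Z$. Since they are ordered, every matrix on the segment between them is invertible. The inverse decreases along this segment, which proves the claim.~$\blacksquare$

\begin{lemma}
\label{lines}Let $G,H\in\mathcal C$ satisfy $G_s\leq H_s$ for $s\leq\frac12$. Let $\hat G,\hat H$ be their tangent lines at a point $s_0\in(0,s_w]$. Then $2G_s\leq\hat G_s+\hat H_s$ for all $s\in[0,1]$.
\end{lemma}

\noindent\textbf{Proof.} For $s\leq\frac12$ and for $s=1$ this follows from concavity. Let $\frac12<s<1$. It suffices to prove that
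\begin{equation}
\frac{2k_{\mu'}(s)-\hat k_{\mu'}(s)}{k_{\mu'}(1/2)}\leq\frac{\hat k_\mu(s)}{k_\mu(1/2)} \label{goal}
\end{equation}
for all $\mu,\mu'\in[1,\lambda]$. Indeed, if $c\geq0$ is the minimum of the right-hand side, then
\[
2G_s-\hat G_s\leq cG_{1/2}\leq cH_{1/2}\leq\hat H_s .
\]

Put $\omega=(1-s_0)/s_0$ and $\eta=\omega-1$. By Eq.~(\ref{sw}),
\begin{equation}
\omega\geq\frac{\lambda\ln\lambda-\lambda+1}{\lambda-1-\ln\lambda}\geq1+\frac{\ln\lambda}3 . \label{omega}
\end{equation}
The second inequality follows by clearing the denominator and comparing power series in $\ln\lambda$. With $x=(2s-1)/(1-s)>0$, one computes
\begin{align*}
\frac{k_\mu(s)}{k_\mu(1/2)}&=2(1-s)\left[1+\frac x{1+\mu+x\mu}\right],\\
\frac{\hat k_\mu(s)}{k_\mu(1/2)}&=2(1-s)\left[1+j(\mu)\right],
\end{align*}
where
\[
j(\mu):=\frac{x\omega^2(1+\mu)+\eta^2\mu}{(\omega+\mu)^2}.
\]
Thus Eq.~(\ref{goal}) reads
\[
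(1+\mu'+x\mu')\left[j(\mu)+j(\mu')\right]\geq2x .
\]
By the Cauchy--Schwarz inequality, $(1+\mu'+x\mu')j(\mu)\geq xB(\mu,\mu')^2$, where
\[
B(\mu,\mu'):=\frac{\omega+(1+2\eta)\sqrt{\mu\mu'}}{\omega+\mu}.
\]
It remains to show that $B(\mu,\mu')^2+B(\mu',\mu')^2\geq2$. We have $\mu'\geq1$, and $\mu\leq e^{3\eta}$ by Eq.~(\ref{omega}). Hence
\begin{align*}
B(\mu',\mu')&\geq1+\frac{2\eta}{2+\eta},\\
B(\mu,\mu')&\geq\min\left\{1,(1+2\eta)e^{-3\eta/2}\right\}.
\end{align*}
If $\eta\geq1$, the first bound is at least $5/3>\sqrt2$. If $\eta\leq1$, then $1+2\eta\geq e^\eta$, and the two bounds are at least $1+2\eta/3$ and $1-\eta/2$. Their sum is at least $2$, and so is the sum of their squares.~$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Chernoff} H. Chernoff, Ann. Math. Stat. \textbf{23}, 493 (1952).

\bibitem{Aud} K. M. R. Audenaert \emph{et al.}, Phys. Rev. Lett. \textbf{98}, 160501 (2007).

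\bibitem{NS} M. Nussbaum and A. Szko\l a, Ann. Stat. \textbf{37}, 1040 (2009).

\bibitem{Cals} J. Calsamiglia, R. Mu\~noz-Tapia, Ll. Masanes, A. Ac\'in, and E. Bagan, Phys. Rev. A \textbf{77}, 032311 (2008).

\bibitem{PL} S. Pirandola and S. Lloyd, \emph{Computable bounds for the discrimination of Gaussian states}, Phys. Rev. A \textbf{78}, 012331 (2008); arXiv:0806.1625.

\bibitem{TS} M. Takeoka and M. Sasaki, Phys. Rev. A \textbf{78}, 022320 (2008).

\bibitem{SW} K. K. Sabapathy and A. Winter, \emph{Bosonic data hiding: power of linear vs non-linear optics}, arXiv:2102.01622.

\bibitem{Girardi} F. Girardi, J. Rizzo, L. Turner, G. Adesso, and L. Lami, \emph{A fully Gaussian quantum Stein's lemma}, arXiv:2609.40307.

\bibitem{Turner} L. Turner, L. Lami, M. Guta, and G. Adesso, \emph{Optimal discrimination of Gaussian states by Gaussian measurements}, arXiv:2603.12182.

\bibitem{Cenni} M. F. B. Cenni, L. Lami, A. Ac\'in, and M. Mehboudi, \emph{Thermometry of Gaussian quantum systems using Gaussian measurements}, arXiv:2110.02098.

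\bibitem{Liu} J. Liu, Z. Wang, and D. Ma, \emph{Gaussian Fisher information is superadditive}, arXiv:2610.02625.

\bibitem{Shi} H. Shi, B. Zhang, and Q. Zhuang, \emph{Fulfilling entanglement's optimal advantage via converting correlation to coherence}, arXiv:2207.06609.

\bibitem{Reichert} M. Reichert, Q. Zhuang, J. H. Shapiro, and R. Di Candia, Phys. Rev. Applied \textbf{20}, 014030 (2023).

\bibitem{BRS} S. D. Bartlett, T. Rudolph, and R. W. Spekkens, Phys. Rev. A \textbf{86}, 012103 (2012).

\bibitem{AM} R. J. Aumann and M. Maschler, \emph{Repeated Games with Incomplete Information} (MIT Press, 1995).

\bibitem{LHAW} L. Lami, C. Hirche, G. Adesso, and A. Winter, IEEE Trans. Inf. Theory \textbf{63}, 7553 (2017).

\bibitem{Petz} D. Petz, Publ. Res. Inst. Math. Sci. \textbf{21}, 787 (1985).

\bibitem{PLS} V. H. de la Pe\~na, T. L. Lai, and Q.-M. Shao, \emph{Self-Normalized Processes} (Springer, 2009).

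\end{thebibliography}

\end{document}
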